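# A Universality Theorem for the Facets of the Stable Set Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a polytope $Q\subseteq(0,1)^d$ whose inequalities are recognized by a nondeterministic circuit, we construct in polynomial time a graph whose stable set polytope has one facet of full support for each vertex of $Q$, and no others of full support. Coordinates become coefficients, and adjacency is preserved. The construction also shows that recognizing facet-producing graphs is $\Sigma_2^p$-complete. For graphs of maximum degree three we prove a weaker form of universality, by affine sections, with only linear growth in size.

*Keywords:* stable set polytope, facet-producing graphs, lifting, universality

## 1 Introduction

The *stable set polytope* $\mathrm{STAB}(G)$ of a finite simple graph $G=(V,E)$ is the convex hull of the vectors $x\in\{0,1\}^V$ with $x_u+x_v\le 1$ for all $uv\in E$. Apart from the nonnegativity constraints, each facet is given by a unique inequality $ax\le 1$ with $a\ge 0$. We call the facet *full* if every coefficient is positive. Following Trotter [19], we say that $G$ *produces* the facet if there is no nonempty $W\subsetneq V$ such that

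$$\sum_{v\in W}a_vx_v\le 1$$

is facet-defining for $\mathrm{STAB}(G[W])$. Produced facets are full, and every facet $ax\le1$ is a lifting of one produced by an induced subgraph. Two basic questions are therefore which graphs produce facets, and which facets they produce.

The first examples were odd holes, odd antiholes and webs [16,15,19], and clique cutsets were an early obstruction [6]. Further facets come from subdividing edges [20], subdividing stars [2] and replacing vertices with stars [4]. Xavier and Campêlo [21] unified these procedures by lifting from faces that are isomorphic to smaller stable set polytopes, and their method was later used for separation [7]. It is hard to decide whether a *given* inequality defines a facet [13,17]. However, this does not limit lifting procedures: they solve stable set problems to find their coefficients, and with such an oracle that question becomes easy.

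In this paper, we show that the full facets of a graph can be prescribed exactly. Take a polytope $Q\subseteq(0,1)^d$ whose inequalities, possibly exponentially many, are recognized by a nondeterministic circuit, together with a list of strict inequalities. In polynomial time we build a graph whose full facets correspond to the vertices of $Q$ that satisfy the list (Theorem 3.5). A second procedure turns all full facets of any graph into produced facets (Theorem 3.6).

It follows that recognizing facet-producing graphs is $\Sigma_2^p$-complete; we know of no earlier classification of this problem. Unless the polynomial hierarchy collapses, no polynomial-time procedure can find a produced facet whenever one exists, even if its lifting problems are solved for free. The graphs in these results are dense. For maximum degree three, we show that the convex hull of any set of integer points given by a circuit is an affine section of a stable set polytope of linear size (Theorem 4.1).

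The closest earlier results represent polytopes as faces or as projections of faces. Every rational polytope is a face of a fractional packing polytope, by a theorem of Shultz [18]; see [3,8] for other such theorems. Polytopes with 0/1 vertices given by small circuits are projections of faces of small stable set polytopes [9,10,1]. These results leave the rest of the larger polytope uncontrolled. Our main step is to do arithmetic on facet coefficients without creating any unwanted full facet.

## 2 Preliminaries

It is convenient to work with the complement $H$ of $G$. Write $a(K)=\sum_{v\in K}a_v$, and let

$$A(H)=\{a\in\mathbb R^{V}: a\ge 0,\ a(K)\le 1\text{ for every clique }K\text{ of }H\}.$$

A clique is *tight* at $a$ if $a(K)=1$. At a positive point of $A(H)$, only maximal cliques can be tight. The full facets of $\mathrm{STAB}(G)$ correspond to the positive vertices of $A(H)$, since both are the positive points of $A(H)$ whose tight cliques have rank $|V|$. Two full facets are *adjacent* if they meet in dimension $|V|-2$. This means that their common tight cliques have rank $|V|-1$, or equivalently that the two vertices span an edge of $A(H)$.

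An *extension* of $H$ consists of a supergraph $H'$ and an affine map $\iota:\mathbb R^{V(H)}\to\mathbb R^{V(H')}$ that keeps the old coordinates, such that

$$\Phi=\{\iota(a):a\in A(H),\ \iota(a)\ge0\}$$

is a face of $A(H')$ containing every positive vertex of $A(H')$.

**Lemma 2.1** *For an extension $(H',\iota)$, the map $\iota$ is a bijection from the vertices $a$ of $A(H)$ with $\iota(a)>0$ to the positive vertices of $A(H')$. It preserves adjacency and nonadjacency. A composition of extensions is an extension.*

**Proof.** The face $\Phi$ is affinely isomorphic to $\{a\in A(H):\iota(a)\ge0\}$. Near a point with $\iota(a)>0$, this polytope coincides with $A(H)$, so the smallest face containing the point has the same dimension in both. Applying this to vertices, and to midpoints of pairs of vertices, gives the first two claims.

Let $(H'',\iota')$ extend $H'$, with face $\Phi'$. The set associated with $\iota'\circ\iota$ consists of the points of $\Phi'$ whose restriction to $V(H')$ lies in $\Phi$, so it is a face. By the first claim, a positive vertex of $A(H'')$ restricts to a positive vertex of $A(H')$. Hence it lies in this face. □

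A set of bit strings is *given by a circuit* if it consists of the strings that a Boolean circuit of fan-in two accepts for some values of its remaining inputs. The size $s$ of the circuit counts gates and inputs. With one variable for each of these, acceptance is expressed by $O(s)$ clauses of at most three literals. Integers are written in binary fields of fixed length, in two's complement when signs are needed. A number is *dyadic* if it is an integer divided by a power of two.

## 3 The procedure

Let $U$ be a set of at most two vertices of $H$, at distance at least three if there are two. Let $D$ be $K_1$ or $C_5$, with $D=K_1$ if $|U|=2$. To *attach* $D$ to $U$, make $U$ a clique, add a disjoint copy of $D$, and join all of $D$ to all of $U$. This creates no clique with more than three vertices. Let $\iota(a)$ give each new vertex the weight $\kappa(1-a(U))$, where $\kappa=1$ for $K_1$ and $\kappa=\frac12$ for $C_5$.

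**Lemma 3.1** *An attachment is an extension.*

**Proof.** Every new clique lies in $U\cup K$ for a maximal clique $K$ of $D$. Therefore

$$A(H')=\{(a,c):a\in A(H),\ a(U)\le1,\ c\in(1-a(U))A(D)\}.$$

All the cliques $U\cup K$ are tight exactly when $(a,c)=\iota(a)$, so $\Phi$ is a face. If $(a,c)$ is a positive vertex, then $a(U)<1$, and $c/(1-a(U))$ is a positive vertex of $A(D)$. As $D$ has exactly $|V(D)|$ maximal cliques, all of them must be tight. Thus $(a,c)\in\Phi$. □

**Lemma 3.2** *Given $H$ and an affine function $\ell$ on $\mathbb R^{V(H)}$ with dyadic coefficients, we can construct in polynomial time a sequence of attachments whose composition $(H',\iota)$ satisfies the following.*

(i) *Both $\ell(a)$ and $1-\ell(a)$ are coordinates of $\iota(a)$.*

(ii) *If $a\in(0,1)^{V(H)}$ and $0<\ell(a)<1$, then $\iota(a)\in(0,1)^{V(H')}$.*

**Proof.** The *value* of a vertex is its coordinate of $\iota(a)$. Attaching $C_5$ to the empty set gives the value $\frac12$. From a vertex of value $p$, attaching $K_1$ gives $1-p$, and attaching $C_5$ to the new vertex gives $p/2$.

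Given vertices of values $p$ and $p'$, possibly the same vertex, grow a separate pendant path of length two from each. The two ends have values $p,p'$ and are at distance at least four. Attaching $K_1$ to this pair gives $1-p-p'$, and one more attachment gives $p+p'$. When the inputs lie in $(0,1)$, so do all values created by these operations, provided that $p+p'<1$ in each addition.

Write $-\ell=\gamma+\sum_v\gamma_vp_v$, where $\gamma_v\ge0$ and $p_v$ is $a_v$ or $1-a_v$. Take the least $k\ge1$ with $2^k>4(|\gamma|+\sum_v\gamma_v)$, and put

$$\bar\ell=\tfrac12-2^{-k}\ell=\left(\tfrac12+2^{-k}\gamma\right)+\sum_v2^{-k}\gamma_vp_v .$$

Expanding the coefficients in binary expresses $\bar\ell$ as a sum of polynomially many terms $2^{-j}$ and $2^{-j}p_v$, with $j\ge1$ polynomially bounded. On the open unit cube, the terms are positive and their sum is less than one. We can thus build $\bar\ell$ with all values in $(0,1)$.

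Next build $1-\frac12-\bar\ell=2^{-k}\ell$, and double it $k$ times. These steps keep all values in $(0,1)$ if $0<\ell(a)<1$. The last doubling creates $1-\ell$ and $\ell$. □

Now let $\Gamma$ be a finite set of affine functions with integer coefficients, given by a circuit or by a list, and suppose that

$$Q=\{q\in\mathbb R^d:f(q)\le0\text{ for all }f\in\Gamma\}\subseteq(0,1)^d .$$

We realize $Q$ first as a section and then as a face.

**Lemma 3.3** *We can construct in polynomial time a graph $H_0$, vertices $v_1,\dots,v_d$, and an affine map $\varphi:\mathbb R^d\to\mathbb R^{V(H_0)}$ with dyadic coefficients, such that $\varphi(q)_{v_i}=q_i$, $\varphi^{-1}(A(H_0))=Q$ and $\varphi(Q)\subseteq(0,1)^{V(H_0)}$. If $\Gamma$ is a list, then $H_0$ has no triangles.*

**Proof.** The vertices $v_i$ are isolated and have weights $q_i$. Suppose $\Gamma$ is a list. For each $f\in\Gamma$, add a separate edge whose ends have weights $\frac12$ and $\frac12+\delta f(q)$. Here $\delta$ is a power of two such that $\delta|f|<\frac12$ on $[0,1]^d$ for all $f$. The constraint of this edge is $f(q)\le0$, and the claims follow.

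Suppose $\Gamma$ is given by a circuit. The function encoded by a string $\xi$ is $f_\xi=\sum_j\xi_jg_j$, where each $g_j$ is a fixed function of the form $\pm2^k$ or $\pm2^kq_i$. Express acceptance by clauses. For each variable, create a part with one vertex for each of its two literals. For each clause, create a part with one vertex for each of its literals. Add unlabelled singleton parts until the number $r\ge2$ of parts is a power of two. Join vertices in different parts unless their labels are complementary literals.

The cliques of size $r$ select exactly the satisfying assignments in the variable parts. Give every vertex in a part the weight $1/r$, and add $\delta g_j(q)$ to the literal $\xi_j$ in its variable part. Here $\delta$ is a power of two with $\delta\sum_j|g_j|<1/r$ on $[0,1]^d$.

The weights of the $r$-cliques are exactly the numbers $1+\delta f(q)$ with $f\in\Gamma$. Hence $\varphi(q)\in A(H_0)$ implies $q\in Q$. Conversely, if $q\in Q$, then all weights lie in $(0,1)$, the $r$-cliques have weight at most one, and the smaller cliques have weight less than one. □

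**Lemma 3.4** *We can construct in polynomial time a supergraph $H_1$ of $H_0$, a list $\mathcal K$ of cliques, and an affine map $\psi$ with $\psi(q)_{v_i}=q_i$, such that*

$$\{a\in A(H_1):a(K)=1\text{ for all }K\in\mathcal K\}=\psi(Q)\subseteq(0,1)^{V(H_1)} .$$

*Every new clique has at most three vertices.*

**Proof.** For each $v\in V(H_0)$ in turn, apply Lemma 3.2 to

$$\ell_v(a)=\tfrac12+a_v-\varphi(a_{v_1},\dots,a_{v_d})_v .$$

Let $\iota$ be the composed map, and let $z_v$ be a vertex of value $\ell_v$. For each $v$, add four new vertices that form a 5-cycle with $z_v$. This gives $H_1$. Let $\mathcal K$ consist of the edges of these cycles and the cliques $U\cup K$ of all the attachments.

Take a point of $A(H_1)$ at which $\mathcal K$ is tight, and let $a\in A(H_0)$ be its restriction. The point has weight $\frac12$ on the added cycles, and agrees with $\iota(a)$ on the vertices present before they were added. Hence $\ell_v(a)=\frac12$ for all $v$. This means that $a=\varphi(q)$ for some $q$, and $q\in Q$ by Lemma 3.3.

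Conversely, let $q\in Q$. By Lemma 3.2, all coordinates of $\iota(\varphi(q))$ lie in $(0,1)$. Giving weight $\frac12$ to the added vertices yields a point $\psi(q)\in A(H_1)$ at which $\mathcal K$ is tight. □

The polytope $A(H_1)$ may have many positive vertices outside this face. Further extensions remove all of them.

**Theorem 3.5** *Let $Q\subseteq(0,1)^d$ be as above, and let $O\subseteq\mathbb R^d$ be defined by a possibly empty list of strict linear inequalities with integer coefficients. We can construct in polynomial time a graph $G$, vertices $v_1,\dots,v_d$, and an affine map $a:\mathbb R^d\to\mathbb R^{V(G)}$ with $a(q)_{v_i}=q_i$, such that the following hold.*

(i) *The full facets of $\mathrm{STAB}(G)$ are exactly the inequalities $a(q)\,x\le1$, where $q$ is a vertex of $Q$ lying in $O$.*

(ii) *Two of these facets are adjacent if and only if the two vertices are adjacent in $Q$.*

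(iii) *If $\Gamma$ is a list, then $G$ has stability number at most three.*

**Proof.** Let $n=|V(H_1)|$ and $\Delta(b)=\sum_{K\in\mathcal K}(1-b(K))$. By Cramer's rule, the coordinates of a vertex $b$ of $A(H_1)$ have a common denominator at most $n!$. Thus either $\Delta(b)=0$ or $\Delta(b)\ge1/n!$.

Apply Lemma 3.2 to $\frac12-n!\,\Delta$, whose coefficients have polynomial length. For each inequality $g>0$ defining $O$, apply it also to $\delta g(b_{v_1},\dots,b_{v_d})$, where $\delta$ is a power of two with $\delta|g|<1$ on $[0,1]^d$. Let $(H,\iota)$ be the resulting extension of $H_1$.

Let $b$ be a vertex of $A(H_1)$ with $\iota(b)>0$. Lemma 3.2(i) gives $\Delta(b)<1/(2\,n!)$, so $\Delta(b)=0$. By Lemma 3.4, $b=\psi(q)$ for a vertex $q$ of $Q$. Lemma 3.2(i) also gives $q\in O$. Conversely, for any such $q$, the point $\psi(q)$ is a vertex of $A(H_1)$, and $\iota(\psi(q))>0$ by Lemma 3.2(ii).

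Let $G$ be the complement of $H$, and let $a=\iota\circ\psi$. Since $\psi(Q)$ is a face affinely isomorphic to $Q$, Lemma 2.1 gives (i) and (ii). No step after Lemma 3.3 creates a clique of size four, which gives (iii). □

The next procedure applies to every graph and makes its full facets produced.

**Theorem 3.6** *From a graph $G$ with $n\ge1$ vertices, we can construct in polynomial time a graph $G^*$ with $5n$ vertices and stability number at most $\max\{\alpha(G)+1,3\}$, with the following properties. The full facets of $\mathrm{STAB}(G)$ and $\mathrm{STAB}(G^*)$ are in a bijection that preserves adjacency and, up to scaling, the coefficients on $V(G)$. Every full facet of $\mathrm{STAB}(G^*)$ is produced by $G^*$.*

**Proof.** Let $H$ be the complement of $G$, with vertices $1,\dots,n$. Add a vertex $r_0$ adjacent to all of them. Add vertices $i',i'',c_i$ for $1\le i\le n$ and $r_i$ for $1\le i<n$, together with the cliques

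$$\{i,i'\},\qquad\{i',i''\},\qquad\{r_{i-1},c_i\},\qquad\{c_i,i'',r_i\}\qquad(1\le i\le n),$$

where $r_n$ is omitted. Call these $4n$ cliques *links*. Let $H^*$ be the resulting graph and $G^*$ its complement. The maximal cliques of $H^*$ are the links and the sets $K\cup\{r_0\}$, with $K$ maximal in $H$.

Let $a$ be a positive vertex of $A(H^*)$. Put $t=a_{r_0}<1$ and $b_i=a_i/(1-t)$, so that $b\in A(H)$. The clique $K\cup\{r_0\}$ is tight exactly when $b(K)=1$. These tight cliques have the same rank as the corresponding sets $K$, because the coordinate at $r_0$ equals the linear function $b(K)$. The total rank must be $5n$. Therefore $b$ is a positive vertex of $A(H)$, and all links are tight.

The link equations give $a_{r_i}=\sum_{j>i}a_j$ for $0\le i<n$. With $B=\sum_ib_i$, we obtain $t=B/(1+B)$, and the vector $(1+B)a$ has coordinates

$$b_i\text{ at }i\text{ and }i'',\qquad 1+B-b_i\text{ at }i',\qquad \sum_{j>i}b_j\text{ at }r_i,\qquad 1+\sum_{j<i}b_j\text{ at }c_i .$$

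Conversely, for every positive vertex $b$ of $A(H)$, these formulas give a positive point of $A(H^*)$. It is the unique solution of its tight equations, so it is a vertex. The links add $4n$ to the rank of any family of tight cliques $K\cup\{r_0\}$, so adjacency is preserved in both directions.

Now take a nonempty $W\subsetneq V(H^*)$. The links cover $V(H^*)$, so some link $N$ is not contained in $W$. The other tight cliques have rank $5n-1$. Let $e\ne0$ be orthogonal to all of them. Then $e_i=-e_{r_0}b_i$ for $1\le i\le n$.

Every vertex $u\notin V(H)\cup\{r_0\}$ lies in exactly two links. Regarding these vertices as edges makes the links the nodes of a tree. Solving the link equations on the side of $u$ that does not contain $N$ gives

$$e_u=\pm e(I)\quad\text{or}\quad e_u=\pm\big(e(I)-e_{r_0}\big).$$

Here $I$ is the set of vertices of $H$ on that side, and the second case occurs when $r_0$ is on that side. In the first case $I\neq\emptyset$. Since $b>0$, every coordinate of $e$ is $e_{r_0}$ times a nonzero number, so no coordinate vanishes.

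The restriction of $e$ to $W$ is therefore nonzero and orthogonal to every tight clique inside $W$. These cliques have rank less than $|W|$, and the restricted inequality is not facet-defining. □

**Corollary 3.7** *Deciding whether $\mathrm{STAB}(G)$ has a full facet, and deciding whether $G$ produces a facet, are both $\Sigma_2^p$-complete. The first problem is NP-complete for $\alpha(G)\le3$ and polynomial for $\alpha(G)\le2$. The second is NP-hard for $\alpha(G)\le4$.*

**Proof.** Facets have polynomial encoding length, so we can guess one. Validity is a coNP condition, and having tight stable sets of rank $|V|$ is an NP condition. It is a coNP condition that no nonempty $W\subsetneq V$ contains tight stable sets of rank $|W|$. Both problems are thus in $\Sigma_2^p$. By Theorem 3.6, it suffices to prove hardness for full facets.

Consider a sentence $\exists x\in\{-1,1\}^k\ \forall y\ \theta(x,y)$. Call $x$ *bad* if $\theta(x,y)$ is false for some $y$. Let

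$$R=\{(u,w)\in\mathbb R^{2k}:|u_i|+|w_i|\le1\ \forall i\},\qquad O=\{(u,w):|w_i|<\tfrac14\ \forall i\}.$$

Obtain $Q$ from $R$ by adding the cut $x\cdot u\le k-\frac12$ for every bad $x$. The substitution $(u,w)=4q-2\cdot\mathbf 1$ places $Q$ in the open unit cube. After clearing denominators, its inequalities are given by a circuit of polynomial size, which guesses $x$ and $y$.

Two cuts cannot be tight at the same point of $R$, because $\frac12(x+x')\cdot u\le k-1$ for $x\ne x'$. So a vertex of $Q$ on the cut of $x$ lies on an edge of $R$. It must be the midpoint of an edge at $(x,0)$. It then has some $|w_i|=\frac12$ and lies outside $O$. Every other vertex of $Q$ is a vertex of $R$. Hence the vertices of $Q$ in $O$ are exactly the points $(x,0)$ with $x$ not bad. The graph of Theorem 3.5 has a full facet if and only if the sentence is true.

For $\alpha(G)\le3$, the stable sets can be listed, so the first problem is in NP. Hardness amounts to the restricted vertex problem of [11], and we give a direct reduction from 3-SAT. Take $Q=R$, given by a list. For each clause, add to $O$ the condition that the sum of its three literals $\pm u_i$ exceeds $-2$. The vertices of $Q$ in $O$ are then the satisfying assignments.

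For $\alpha(G)\le2$, the polytope $A(H)$ is half-integral [15]. The only candidate for a positive vertex has weight $1$ on the isolated vertices of $H$ and $\frac12$ elsewhere, and it can be tested directly. □

**Corollary 3.8** *Suppose a deterministic polynomial-time algorithm, with an oracle for maximum weight stable sets, finds a facet produced by $G$ whenever one exists. Then $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$. If every graph that produces no facet has a polynomial-size certificate of this, checkable in polynomial time with the same oracle, then $\Sigma_2^p=\Pi_2^p$.*

**Proof.** An NP oracle simulates the stable set oracle and checks whether a given inequality is a produced facet. The two hypotheses place the second problem of Corollary 3.7 in $\mathrm P^{\mathrm{NP}}$ and in $\Pi_2^p$, respectively. □

The first statement covers polynomially many applications of the procedure of [21], with any polynomial-time rule for choosing the hypertrees and the lifting orders.

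**Example 3.9** Let $X\subseteq\mathbb Z^d$ be given by a circuit of size $s$, with $|X|\ge2$. After deleting coordinates, we may assume that $P=\mathrm{conv}(X)$ is full-dimensional. Let $p$ be the barycenter of $d+1$ affinely independent points of $X$. The polar $\{y:y\cdot(x-p)\le1\ \forall x\in X\}$ lies in $[-M,M]^d$ for an integer $M$ of length $s^{O(1)}$, by Cramer's rule. Substitute $y=4M(q-\frac12\mathbf 1)$, clear denominators, and apply Theorems 3.5 and 3.6.

We obtain a graph with $s^{O(1)}$ vertices whose produced facets are in bijection with *all* facets of $P$, with the same adjacencies. For instance, the whole facet-ridge graph of the traveling salesman polytope on $k$ cities is formed by the facets produced by one graph with $k^{O(1)}$ vertices.

## 4 Graphs of maximum degree three

With bounded degree, we can still obtain every facet of a given polytope, although we no longer exclude other facets. The proof makes the average of each auxiliary coordinate an affine function of the encoded point. It borrows two devices from cryptography: splitting wires into random shares [12], and randomizing a computation in a group [14].

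**Theorem 4.1** *Let $X\subseteq\mathbb Z_{\ge0}^d$ be a nonempty set given by a circuit of size $s$. There are a graph $G$ of maximum degree at most three with $O(s)$ vertices, and an injective affine map $\sigma$, such that*

$$\mathrm{conv}(X)=\{x\in\mathbb R^d:\sigma(x)\in\mathrm{STAB}(G)\}.$$

*In particular, each facet of $\mathrm{conv}(X)$ arises by substituting $\sigma$ into a facet-defining inequality of $\mathrm{STAB}(G)$.*

**Proof.** Suppose $x_i$ has $L_i$ bits. Introduce $L_i$-bit numbers $\rho_i,\rho_i'$ and a bit $w_i$. A circuit of size $O(s)$ checks that the numbers $\rho_i'+2^{L_i}w_i-\rho_i$ form a point of $X$. Express it by clauses. Replace each variable other than the bits of $\rho,\rho',w$ by the sum modulo two of two new variables. This gives $O(s)$ clauses of at most six literals, in variables $\xi$. The linear map $\pi(\xi)_i=\rho_i'+2^{L_i}w_i-\rho_i$ sends the satisfying assignments onto $X$.

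Given $x\in X$, choose each $\rho_i$ uniformly, and define $\rho_i',w_i$ by $x_i+\rho_i=\rho_i'+2^{L_i}w_i$. Complete this to an accepting computation, and split each replaced variable uniformly at random. In the resulting satisfying assignment, $w_i$ has mean $x_i/2^{L_i}$, and every other variable has mean $\frac12$. The mean is thus $\tau(x)$, for an affine map $\tau$ with $\pi\circ\tau=\mathrm{id}$.

A clause with literals $l_1,\dots,l_k\in\{0,1\}$, where $k\le6$, holds exactly when $\sum_jl_j\not\equiv0\pmod 7$. Replace it by new variables $\lambda\in\mathbb Z_7\setminus\{0\}$ and $\eta_0,\dots,\eta_k\in\mathbb Z_7$, with the constraints

$$\eta_j=\eta_{j-1}+\lambda l_j\quad(1\le j\le k),\qquad \eta_k\ne\eta_0 .$$

Form a graph $G_0$ with one clique for each variable, listing its values, and one clique for each constraint, listing its solutions. Join each solution of a constraint to the variable values that it contradicts. There are $O(s)$ vertices and edges. Let $F$ be the face of $\mathrm{STAB}(G_0)$ on which the inequalities of all these cliques are tight. Its vertices are the solutions of the whole system. Reading $\xi$ from the variable cliques, we have $\pi(F)=\mathrm{conv}(X)$.

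Fix a satisfying $\xi$, and choose $\lambda,\eta_0$ uniformly and independently for each clause. Each pair $(\lambda,\eta_j)$ is uniform on $42$ values. Hence a solution of the $j$th equation is selected with probability $l_j/42$ or $(1-l_j)/42$, according to the value it assigns to the literal. The pair $(\eta_0,\eta_k)$ is uniform on the $42$ pairs of distinct elements. The mean incidence vector is therefore an affine function $\mu(\xi)$, and these formulas satisfy the clique equations for all real $\xi$.

Put $\sigma_0=\mu\circ\tau$, so that $\pi\circ\sigma_0=\mathrm{id}$. Averaging shows that $\sigma_0(\mathrm{conv}(X))\subseteq F$. Conversely, if $\sigma_0(x)\in\mathrm{STAB}(G_0)$, then $\sigma_0(x)\in F$, and $x=\pi(\sigma_0(x))\in\mathrm{conv}(X)$.

Finally, replace each vertex $v$ of degree $g\ge4$ by a path with $2g-1$ vertices, and give one edge of $v$ to each odd-numbered vertex of the path. The resulting graph $G$ has $O(s)$ vertices and maximum degree at most three. The face on which all path edges are tight is affinely isomorphic to $\mathrm{STAB}(G_0)$: odd vertices carry $x_v$, and even vertices carry $1-x_v$. This is Lemma 3.3 of [21] with $k=2$. Composing $\sigma_0$ with this embedding gives $\sigma$. □

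**Example 4.2** Following the idea of Castillo and Ferroni [5], let $X=\{(x,t):x\in\{0,1\}^m,\ t=(\sum_ix_i)^2\}$, with $m\ge2$. For every permutation $\beta$, the inequality $t\le\sum_k(2k-1)x_{\beta(k)}$ is valid. It is tight at the $m+1$ affinely independent points given by the initial segments of $\beta$, so $\mathrm{conv}(X)$ has at least $m!$ facets. A tree of adders followed by one squaring recognizes $X$ with $O(m)$ gates. Hence there are graphs with $n$ vertices and maximum degree three whose stable set polytopes have $n^{\Omega(n)}$ facets.

We do not know whether the exact correspondence of Theorem 3.5, or the $\Sigma_2^p$-hardness of Corollary 3.7, holds for graphs of bounded degree.
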